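\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The price of inexact manifold primitives\\ in nonsmooth Riemannian optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian solvers replace exponential maps by retractions and parallel transport by transporters. We determine what this costs in Lipschitz geodesically convex optimization when the primitives are black boxes. Let the curvature lie in $[-\kappa^2,0]$, let $C_R$ and $C_T$ be the error constants of the two primitives, and normalize the Lipschitz constant and the initial distance to one. We prove that $\Theta((1+\kappa+\min\{C_R,C_T\})/\eps^2)$ subgradients are necessary and sufficient for accuracy $\eps$. Thus only the more accurate primitive matters, and its error acts like curvature, even in flat space. If calls to the primitives are counted as well, the complexity gains only an additive term $C_R$, up to logarithmic factors. Methods that never transport a vector cannot achieve these bounds when the retraction error dominates.
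\end{abstract}

\section{Introduction}
We study the problem
\[
\min_{x\in\cM} f(x),
\]
where $\cM$ is a Hadamard manifold with sectional curvature at least $-\kappa^2$, and $f$ is $G$-Lipschitz and geodesically convex ($g$-convex), with a minimizer within distance $D$ of a given point $x_0$. With exact geometry, the complexity of this problem is known. The subgradient method reaches accuracy $\eps$ in $O((1+\kappa D)G^2D^2/\eps^2)$ steps \cite{ZS}, and this was recently shown to be optimal \cite{Cri,Wu}.

General-purpose solvers often work with inexact geometry. They move with a retraction, which misses the exponential map by up to $C_R\norm v^2$ on a step $v$. They carry vectors with a transporter, whose relative error is up to $C_T$ per unit of distance. Zhang and Sra \cite{ZS} asked how the use of retractions affects convergence rates. D\'iaz, Grimmer, and McPherson \cite{DGM} took up the question for nonsmooth objectives. They gave a proximal bundle method with complexity $O(\eps^{-5})$, whose cuts are shifted in proportion to the sum $2\kappa+C_R+2C_T$.

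The exponent is easy to improve when the problem constants are known. Inserting the retraction error into the analysis of \cite{ZS} shows that the subgradient method needs $O((1+\kappa D+C_RD)G^2D^2/\eps^2)$ steps. This does not tell us whether the loss is necessary, or whether a bundle and a transporter can do better. We therefore ask the following.
\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\itshape How much must inexact primitives cost, and can a method use one primitive to make up for the other?}}
\end{center}
We answer both parts for methods that access the manifold only through these primitives. The governing quantity is
\begin{equation}\label{eq:Lambda}
\Lambda:=1+\big(\kappa+\min\{C_R,C_T\}\big)D .
\end{equation}

\subsection{Contributions}
Call $x$ an $\eps$-minimizer if $f(x)-\min f\le\eps$. Our main result, Theorem~\ref{thm:main}, says that the optimal dimension-free cost of finding one is
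\[
\Theta\Big(\Lambda\frac{G^2D^2}{\eps^2}\Big)\ \text{ subgradients}
\qquad\text{and}\qquad
\widetilde\Theta\Big(\Lambda\frac{G^2D^2}{\eps^2}+C_RD\Big)\ \text{ calls of all kinds}.
\]
It has three new components.

\begin{enumerate}
\item[] (\textbf{Inexactness acts like curvature}) We construct a piecewise linear objective on Euclidean space, together with smooth primitives, on which $\Omega(\min\{C_R,C_T\}G^2D^3/\eps^2)$ subgradients are needed. The bound applies to randomized methods, and it holds however large their budget of primitive calls is.

\item[] (\textbf{One accurate primitive suffices}) A method that stores one aggregate subgradient needs $O(\Lambda G^2D^2/\eps^2+C_RGD^2/\eps)$ iterations, each with one call to each primitive. This is optimal up to a universal constant once $C_R\eps\le\Lambda G$. Bounded sublevel sets, which are assumed in \cite{DGM}, are not needed.

\item[] (\textbf{A poor retraction costs only travel time}) A retraction is reliable only on steps shorter than about $1/C_R$, so merely reaching the minimizer can take $\Omega(C_RD)$ steps. A method with logarithmically many aggregates shows that, up to logarithmic factors, this is the entire additional cost.
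\end{enumerate}

Our methods use the values of $G,D,\kappa,C_R,C_T$, and $\eps$. We have not optimized the constants or the logarithmic factors, and we do not know whether some logarithmic factor is necessary when $C_R\eps>\Lambda G$.

\subsection{Related Work}
\paragraph{Inexact primitives}
Retractions are analyzed for stochastic gradient descent in \cite{Bon} and for smooth nonconvex problems in \cite{BAC}. The closest work is \cite{DGM}, whose error model we adopt. These papers give convergence guarantees. We know of no earlier lower bound in terms of $C_R$ and $C_T$. In the literature on inexact oracles \cite{DGN,GVP}, the first-order information is corrupted. Here it is exact, and the errors are in the method's own motion.

\paragraph{Lower bounds}
Criscitiello and Boumal \cite{CB} conjectured that curvature multiplies the Euclidean complexity \cite{NY}. This was proved by Wu et al.\ \cite{Wu} and by Criscitiello \cite{Cri}, and we use their result for the term $\kappa D$. Our construction builds on the classical maximum of linear functions \cite{NY} and on the technique of hiding a chain of coordinates by a random rotation \cite{WS,CDHS}. The new element is that the primitives bend the usual chain of subspaces into a chain of curved submanifolds.

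\paragraph{Aggregation and momentum}
Aggregate subgradients go back to \cite{Wol,Kiw}. Our first method is a heavy-ball iteration. Its potential function adapts Euclidean analyses \cite{GFJ,NS}, and the use of friction to absorb curvature appears in \cite{AOBL}. The analysis of our second method uses a Zames--Falb multiplier \cite{ZF}, a tool from robust control that was brought to optimization in \cite{LRP}. Its filters are interlacing approximations of a half-order integrator in the style of \cite{Ous}. Similar rational square roots of the summation operator are used in differential privacy \cite{BLT}.

\medskip
\noindent\textbf{Outline.} Section 2 fixes the geometry and the model of computation. Section 3 describes the methods and states the results. Section 4 proves them, with two technical lemmas left to the appendices.

\section{Preliminaries}
We use standard Riemannian notation; see \cite{Bou} for background.

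\subsection{Riemannian Geometry}
Let $\cM$ be a Hadamard manifold with sectional curvature in $[-\kappa^2,0]$. We write $d_\cM$ for its distance and $\mathcal P_{y\leftarrow x}$ for parallel transport along the geodesic from $x$ to $y$. Each map $\log_x$ is $1$-Lipschitz. For $q\in\cM$, the function $\psi_q=\frac12d_\cM^2(\cdot,q)$ has gradient $X_q(x)=-\log_xq$. The eigenvalues of its Hessian at $x$ lie in $[1,1+\kappa d_\cM(x,q)]$; see \cite[Lemma 5]{CB}. In this notation, $g\in\partial f(x)$ means that
\begin{equation}\label{eq:subg}
\ip{g,X_q(x)}\ge f(x)-f(q)\qquad\text{for all }q\in\cM .
\end{equation}

A \emph{path} is a broken geodesic through points $y_0,\dots,y_k$. \emph{We always identify the tangent spaces along a path by parallel transport along that path.} Under this identification, the \emph{displacement} of the path is $p=\sum_j\log_{y_j}y_{j+1}$.

\begin{lemma}\label{lem:path}
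Suppose a path from $x$ to $y$ has length $\ell$ and displacement $p$, and stays within distance $r$ of $q$. Then
\begin{gather*}
\norm{X_q(y)-X_q(x)-p}\le\kappa r\ell,\qquad \norm{X_q(y)-X_q(x)}\le(1+\kappa r)\ell,\\
\psi_q(y)\le\psi_q(x)+\ip{X_q(x),p}+\tfrac12(1+\kappa r)\ell^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Let $c$ be the unit-speed parametrization, so that $p=\int c'$. Integrating $\frac{d}{ds}X_q(c)=\operatorname{Hess}\psi_q[c']$ gives the first two bounds. For the third, integrate $\frac d{ds}\psi_q(c)=\ip{X_q(c),c'}$ and apply the second bound to initial segments of the path.
\end{proof}

\subsection{Black-Box Methods}\label{sec:model}
A method with a full description of $\cM$ and unlimited computation could evaluate the exponential map itself. The question above is therefore about methods that reach the geometry only through the primitives.

An \emph{instance} consists of $\cM$, $f$, $x_0$, a first-order retraction $R$, a transporter $\cT$, a rule for selecting subgradients, and an arbitrary orthonormal basis of each tangent space. A \emph{method} knows the dimension and the constants of Section~\ref{sec:assump}. It refers to points by labels, starting with a label for $x_0$, and it reads and writes tangent vectors by their coordinates in the given bases. It may make three kinds of \emph{calls}:
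\begin{enumerate}
\item an \emph{oracle call} at $x$ returns $f(x)$ and a subgradient $g\in\partial f(x)$;
\item a \emph{retraction call} at $(x,v)$ returns a new label for $R_x(v)$;
\item a \emph{transporter call} returns $\cT_{y\leftarrow x}(v)$, for any labeled $x,y$ and any $v\in T_x\cM$.
\end{enumerate}
All other computation is free, and there is no span restriction. The output is a labeled point. Methods are deterministic unless we say otherwise. The bundle method of \cite{DGM} is a method in this sense.

\section{Riemannian Aggregate Methods}
Section~\ref{sec:assump} states the assumptions, Sections~\ref{sec:one} and~\ref{sec:multi} develop the algorithms, and Section~\ref{sec:guar} gives the upper and lower bounds.

\subsection{Assumptions on manifold primitives}\label{sec:assump}
\begin{assumption}[\textbf{Problem class}]\label{as:f}
The manifold $\cM$ is Hadamard with sectional curvature at least $-\kappa^2$. The function $f$ is $g$-convex and $G$-Lipschitz, and it has a minimizer $x_*$ with $d_\cM(x_0,x_*)\le D$.
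\end{assumption}
\begin{assumption}[\textbf{Inexact primitives}]\label{as:prim}
For all $x,y\in\cM$ and $v\in T_x\cM$,
\[
d_\cM(R_x(v),\exp_x(v))\le C_R\norm v^2,\qquad
\norm{\cT_{y\leftarrow x}(v)-\mathcal P_{y\leftarrow x}v}\le C_T\,d_\cM(x,y)\norm v .
\]
\end{assumption}
The transporter need not be linear. Our upper bounds use the first inequality only for $\norm v\le D$ and $d_\cM(x,x_*)\le3D$, so the local version in \cite{DGM} is enough for them. Since $\log_x$ is $1$-Lipschitz,
\begin{equation}\label{eq:ret}
\norm{\log_xR_x(v)-v}\le C_R\norm v^2 .
\end{equation}

We make two normalizations. First, our algorithms project $\cT_{y\leftarrow x}(v)$ onto the ball of radius $\norm v$. This ball contains $\mathcal P_{y\leftarrow x}v$, so the error does not increase, and we may assume $\norm{\cT_{y\leftarrow x}(v)}\le\norm v$. Second, \emph{all algorithms and proofs are written for $G=D=1$}. The general case follows by rescaling $f$ and the metric, which replaces $(\eps,\kappa,C_R,C_T)$ by $(\eps/(GD),\kappa D,C_RD,C_TD)$.

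\subsection{Aggregates and retraction error}\label{sec:one}
The subgradient method pays for $C_R$ because it zigzags. Its steps largely cancel, while their quadratic errors need not. An average of $\tau$ nearly orthogonal subgradients promises the same progress as a single one, but its squared norm is $\tau$ times smaller. Algorithm~\ref{alg:one} therefore steps along a running average, which it must transport. It trades retraction error for transporter error, and it reduces to the subgradient method when $C_R\le\Lambda$.

\begin{algorithm}[ht]
\caption{Single-aggregate method}\label{alg:one}
\begin{algorithmic}
\State Set $\tau=\max\{1,C_R/\Lambda\}$, $\ \eta=\min\{\eps/(60\Lambda),\,1/(240C_R)\}$, and $T=\lceil3/(2\eta\eps)\rceil$.
\State Query $g_0\in\partial f(x_0)$ and set $s_0=g_0/\tau$.
\For{$t=0,\dots,T-1$}
\State Set $x_{t+1}=R_{x_t}(-\eta s_t)$ and query $g_{t+1}\in\partial f(x_{t+1})$.
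\State Set $s_{t+1}=(1-1/\tau)\,\cT_{x_{t+1}\leftarrow x_t}(s_t)+g_{t+1}/\tau$.
\EndFor
\State \Return the iterate with the least objective value.
\end{algorithmic}
\end{algorithm}

A transporter also lets us split a long step into short ones. The procedure $\textsc{Walk}(y,v,h)$ sets $k=\max\{1,\lceil\norm v/h\rceil\}$ and $u=v/k$, and repeats the following $k$ times: move from the current point $y$ to $R_y(u)$, and transport $u$ and any stored aggregates to the new point.

\begin{lemma}\label{lem:walk}
Suppose $C_Rh\le1$. Let $d$ and $p$ be the length and displacement of the path traced by $\textsc{Walk}(y,v,h)$, and suppose a stored vector $m$ arrives as $\tilde m$. Then
\[
d\le2\norm v,\qquad \norm{\tilde m-m}\le C_Td\norm m,\qquad\norm{p-v}\le(C_Rh+C_Td)\norm v .
\]
\end{lemma}
\begin{proof}
Transport never increases norms, so every substep $u$ satisfies $\norm u\le\norm v/k\le h$. By \eqref{eq:ret}, its displacement is within $C_Rh\norm v/k$ of $u$, which gives the first bound. Summing the transporter errors gives the second. The second bound also shows that $\norm{u-v/k}\le C_Td\norm v/k$ at every substep, and the third follows.
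\end{proof}

\subsection{Algorithmic Statement}\label{sec:multi}
The analysis of Algorithm~\ref{alg:one} compares objective values at consecutive iterates. It charges each retraction error at the full Lipschitz constant, which leaves a term $C_R/\eps$. To remove it, we design a method that tolerates a \emph{relative} error of $1/\mathrm{polylog}(1/\eps)$ in every step. The method gives a subgradient of age $j$ a weight of roughly $j^{-1/2}$. It realizes these weights by keeping one aggregate for each time scale $4^i$.

Assume $C_T\le C_R$, so that $\Lambda=1+\kappa+C_T$; otherwise Algorithm~\ref{alg:one} is already optimal. For $\eps\le1$, let $J$ be the least positive integer with $169J2^{-J}\le\eps$. Then $J\ge11$. Set
\begin{equation}\label{eq:par}
\theta=2^{-16}J^{-5/2},\qquad h=\frac{\theta}{1+C_R},\qquad\bar\ell=\frac{\theta}{J\Lambda},\qquad\nu=2-\frac1J,\qquad\lambda_i=4^{-i}.
\end{equation}
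The method has stages $L=1,\dots,J$. Stage $L$ uses
\begin{equation}\label{eq:stage}
N=4^L,\qquad\eta=\frac{\bar\ell}{24N\sqrt J},\qquad\Delta=\eta\sqrt N,\qquad
\alpha_i=(\nu-1)\lambda_i\prod_{\substack{1\le k\le L\\k\ne i}}\frac{\nu\lambda_k-\lambda_i}{\lambda_k-\lambda_i}.
\end{equation}
A stage is a sequence of \emph{epochs}. As in a bundle method, an epoch takes null steps until it finds a point sufficiently better than its center. If it takes $N$ null steps, it \emph{stalls}, and the stage ends.

\begin{algorithm}[ht]
\caption{Multiscale aggregate method}\label{alg:multi}
\begin{algorithmic}
\State Set $x=x_0$.
\For{$L=1,\dots,J$}
\Repeat \Comment{One epoch, with center $x$}
\State Set $y_0=x$ and $m^1=\dots=m^L=0$.
\For{$t=0,\dots,N-1$}
\State Query $f(y_t)$ and $g_t\in\partial f(y_t)$.
\If{$f(y_t)\le f(y_0)-\Delta$}
\State Set $x\leftarrow y_t$ and end the epoch. \Comment{Descent Step}
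\EndIf
\State Set $m^i\leftarrow(m^i+\alpha_ig_t)/(1+\lambda_i)$ for $i=1,\dots,L$. \Comment{Null Step}
\State Set $v_t=-\eta\big(g_t+\sum_im^i\big)$ and $y_{t+1}=\textsc{Walk}(y_t,v_t,h)$, carrying $m^1,\dots,m^L$.
\EndFor
\Until{the epoch stalls}
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}\label{sec:guar}
All constants hidden in $O$, $\Omega$, and $\Theta$ are universal.

\medskip\noindent\textbf{Upper bounds.}
\begin{theorem}\label{thm:one}
Suppose Assumptions~\ref{as:f} and~\ref{as:prim} hold and $0<\eps\le GD$. Algorithm~\ref{alg:one} returns an $\eps$-minimizer after
\[
\Big\lceil\max\Big\{\frac{90\Lambda G^2D^2}{\eps^2},\ \frac{360\,C_RGD^2}{\eps}\Big\}\Big\rceil\quad\text{iterations.}
\]
\end{theorem}

\begin{theorem}\label{thm:multi}
Suppose in addition that $C_T\le C_R$. Algorithm~\ref{alg:multi} stores $O(\log(2GD/\eps))$ tangent vectors and returns an $\eps$-minimizer after
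\[
O\Big(\Big(\Lambda\frac{G^2D^2}{\eps^2}+C_RD\Big)\log^8\frac{2GD}\eps\Big)\quad\text{calls of all kinds.}
\]
\end{theorem}

\noindent\textbf{Lower bound.}
\begin{theorem}\label{thm:lower}
Let $0<\eps\le GD/4$ and let $M$ be any positive integer. Consider a possibly randomized method that makes at most $M$ calls. Suppose that it always makes fewer than
\[
\Big\lfloor\frac{\min\{C_R,C_T\}D}{384}\cdot\frac{G^2D^2}{\eps^2}\Big\rfloor\quad\text{oracle calls,}
\]
or that it always makes fewer than $\frac34C_RD$ retraction calls. Then there is an instance satisfying Assumptions~\ref{as:f} and~\ref{as:prim} on which it fails to return an $\eps$-minimizer with probability at least $3/4$. In this instance $\cM$ is Euclidean, $R$ is smooth, and $\cT$ is smooth, linear, and isometric.
\end{theorem}

\noindent\textbf{The minimax complexity.} Consider the methods that return an $\eps$-minimizer on every instance satisfying Assumptions~\ref{as:f} and~\ref{as:prim}, in every dimension, with a uniformly bounded number of calls. Among them, let $\mathcal Q(\eps)$ be the least worst-case number of oracle calls, and let $\mathcal N(\eps)$ be the least worst-case number of calls of all kinds.

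\begin{theorem}[Main result]\label{thm:main}
Let $\kappa,C_R,C_T\ge0$ and $0<\eps\le2^{-9}GD$, and define $\Lambda$ by \eqref{eq:Lambda}.
\begin{enumerate}
\item[(i)] $\mathcal Q(\eps)=\Theta(\Lambda G^2D^2/\eps^2)$.
\item[(ii)] $\mathcal N(\eps)=\Omega(\Lambda G^2D^2/\eps^2+C_RD)$. This bound is attained within a factor $O(\log^8(GD/\eps))$, and within a constant factor if $C_R\eps\le\Lambda G$.
\item[(iii)] For methods that never call the transporter, both complexities are instead
\[
\Theta\big((1+\kappa D+C_RD)\,G^2D^2/\eps^2\big).
\]
\end{enumerate}
\end{theorem}

Part (iii) gives a worst-case reason to transport subgradients. Take $G=D=1$ and $\kappa,C_T\le1$. If $C_R=1/\eps$, every transport-free method needs $\Omega(\eps^{-3})$ calls, while Algorithm~\ref{alg:one} needs $O(\eps^{-2})$. If $C_R=1/\eps^2$, they need $\Omega(\eps^{-4})$ calls, while Algorithm~\ref{alg:multi} needs $\widetilde O(\eps^{-2})$.

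\section{Proofs}
Recall that $G=D=1$. Write $\psi=\psi_{x_*}$ and $X=X_{x_*}$, and let $X_t$ and $\delta_t$ be the values of $X$ and $f-f(x_*)$ at the $t$-th iterate. We apply Lemma~\ref{lem:path} in the ball of radius $3$ about $x_*$, where $\norm X\le3$ and $1+\kappa r\le3\Lambda$.

\subsection{Key Lemmas and Proof Strategy}
This subsection analyzes one epoch of Algorithm~\ref{alg:multi}. The proofs of Theorems~\ref{thm:one} and~\ref{thm:lower} do not depend on it.

A power series $H(z)=\sum_{j\ge0}h_jz^j$ with summable real coefficients acts on vector sequences $(g_t)_{t\ge0}$ by $(Hg)_t=\sum_{s\le t}h_{t-s}g_s$. We write $\ip{\cdot,\cdot}_2$ and $\norm\cdot_2$ for the $\ell^2$ inner product and norm of sequences. With $w=1-z$, define
\[
A=\prod_{i=1}^L\frac{w+\nu\lambda_i}{w+\lambda_i},\qquad
A^{(i)}=\frac{\alpha_i}{w+\lambda_i},\qquad
B=\prod_{i=1}^L\frac{w+2\nu\lambda_i}{w+2\lambda_i}=\sum_{j\ge0}b_jz^j .
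\]
With exact primitives, the steps of an epoch would be $-\eta Ag$. The filter $B$ is used only in the analysis, to weight the subgradient inequalities between pairs of iterates. Both filters approximate $(1-z)^{-1/2}$. The next lemma is proved in Appendix~\ref{app:filter}.

\begin{lemma}[Filters]\label{lem:filter}
We have $A=1+\sum_iA^{(i)}$, and $A$ has nonnegative coefficients. The sequence $(b_j)$ is nonnegative, nonincreasing, and convex, and $\sum_jb_j\le\sqrt N$. If $g$ is supported on $\{0,\dots,N-1\}$ and $e$ is finitely supported, then
\begin{enumerate}
\item[(a)] $\norm{A^{(i)}g}_2\le\norm{Ag}_2$ and $\ip{g,zBe}_2\le2\norm{Ag}_2\norm e_2$;
\item[(b)] $\ip{g,zABg}_2\ge\frac1{4J}\norm{Ag}_2^2-3\norm g_2^2$;
\item[(c)] $\norm{\sum_tg_t}\le7\sqrt J\,\norm{Ag}_2$.
\end{enumerate}
\end{lemma}

Fix an epoch and identify the tangent spaces along the whole path that it traces. Let $d_t$ and $p_t$ be the length and displacement of the walk from $y_{t-1}$ to $y_t$, and let $\ell_t=d_1+\dots+d_t$. Let $g^{[n]}=(g_0,\dots,g_n,0,0,\dots)$, and define
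\[
S_n=\sum_{t\le n}g_t,\qquad E_n=\norm{Ag^{[n]}}_2,\qquad e_t=p_{t+1}+\eta(Ag)_t,\qquad\bar E=6\sqrt{JN}.
\]
Thus $e_t$ is the total error in step $t$, and $\bar\ell=4\eta\sqrt N\bar E$.

\begin{enumerate}
\item[(i)] \textbf{Null steps keep the path short.}
\begin{lemma}[Energy Bound]\label{lem:energy}
If steps $0,\dots,n$ of an epoch are null, then
\[
E_n\le\bar E,\qquad\norm{(e_t)_{t\le n}}_2\le6\theta\eta\bar E,\qquad\norm{(d_t)_{t\le n+1}}_2\le4\eta\bar E,\qquad\ell_{n+1}\le2\sum_{t\le n}\norm{v_t}\le\bar\ell .
\]
\end{lemma}
\item[(ii)] \textbf{A stall certifies accuracy, and a descent step barely moves away from $x_*$.}
\begin{lemma}[Outcome of an Epoch]\label{lem:epoch}
Suppose $d_\cM(y_0,x_*)\le2$. If the epoch stalls, then $f(y_0)-f(x_*)\le169J2^{-L}$. If it ends with a descent step to $y$, then $\psi(y)\le\psi(y_0)+7\theta\bar\ell$.
\end{lemma}
\end{enumerate}

\subsubsection{Proof of Lemma~\ref{lem:energy}}
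We use induction on $n$, assuming all the claims for smaller indices. In particular, $\ell_n\le\bar\ell$.

\medskip\noindent\textbf{Step 1: $E_n\le\bar E$.} Suppose instead that $E_n>\bar E$. Lemma~\ref{lem:filter}(c) then gives $\norm{S_t}\le7\sqrt JE_n$ for all $t\le n$. Define weights
\[
\omega_{t,0}=b_{t-1},\qquad\omega_{t,s}=b_{t-s-1}-b_{t-s}\quad(1\le s<t).
\]
They are nonnegative, and for fixed $s$ they are nonincreasing in $t$. Since $\sum_{s<i}\omega_{t,s}=b_{t-i}$ for $1\le i\le t$, every sequence $(Y_t)$ satisfies
\begin{equation}\label{eq:weights}
\sum_{s<t}\omega_{t,s}(Y_t-Y_s)=\sum_{i=1}^tb_{t-i}(Y_i-Y_{i-1}).
\end{equation}
Sum the inequalities \eqref{eq:subg} with these weights. Because the steps are null, we obtain
\begin{equation}\label{eq:ZF}
W:=\sum_{t=1}^n\sum_{s<t}\omega_{t,s}\ip{g_t,X_{y_s}(y_t)}
\ \ge\ \sum_{j=0}^{n-1}b_j\big(f(y_{n-j})-f(y_0)\big)\ \ge\ -\Delta\sqrt N=-\eta N .
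\end{equation}

For $i>s$, the $i$-th walk stays within distance $\ell_i-\ell_s$ of $y_s$. So Lemma~\ref{lem:path} gives
\[
X_{y_s}(y_t)=\sum_{i=s+1}^t(p_i+r_{i,s}),\qquad\norm{r_{i,s}}\le\kappa d_i(\ell_i-\ell_s),
\]
where $r_{i,s}$ does not depend on $t$. Split $W=W_p+W_r$ accordingly. Let $e$ be $(e_0,\dots,e_{n-1})$ extended by zeros. By \eqref{eq:weights} and Lemma~\ref{lem:filter}(a,b),
\[
W_p=-\eta\ip{g^{[n]},zABg^{[n]}}_2+\ip{g^{[n]},zBe}_2\le-\frac{\eta E_n^2}{4J}+3\eta N+12\theta\eta E_n^2 .
\]
The curvature term is
\[
W_r=\sum_{0\le s<i\le n}\Big\langle r_{i,s},\sum_{t=i}^n\omega_{t,s}g_t\Big\rangle .
\]
By Abel summation and the monotonicity of the weights, the inner sum has norm at most $2\omega_{i,s}\max_{t\le n}\norm{S_t}$. Using \eqref{eq:weights} and then Young's convolution inequality,
\[
W_r\le14\sqrt J\kappa E_n\sum_{i=1}^nd_i\sum_{k=1}^ib_{i-k}d_k
\le14\sqrt J\kappa E_n\sqrt N(4\eta\bar E)^2
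=56\sqrt J\kappa\bar\ell\,\eta\bar EE_n\le56\theta\eta E_n^2 .
\]
Together with \eqref{eq:ZF}, these bounds give $(\frac1{4J}-68\theta)E_n^2\le4N$. Since $68\theta\le\frac1{8J}$, we get $E_n^2\le32JN<\bar E^2$, a contradiction.

\medskip\noindent\textbf{Step 2: the errors.} Fix $i$ and let $q=1/(1+\lambda_i)$. Let $m_t$ be the $i$-th aggregate after its update at step $t$. Its exact counterpart $\bar m_t=(A^{(i)}g)_t$ satisfies $\bar m_t=q(\bar m_{t-1}+\alpha_ig_t)$, and $m_0=\bar m_0$. By Lemma~\ref{lem:walk},
\[
\norm{m_t-\bar m_t}\le q(1+C_Td_t)\norm{m_{t-1}-\bar m_{t-1}}+qC_Td_t\norm{\bar m_{t-1}} .
\]
Since $\exp(C_T\ell_n)\le2$, unrolling this recursion gives, for $t\le n$,
\[
\norm{m_t-\bar m_t}\le2C_T\sum_{s=1}^td_s\,q^{t-s+1}\norm{\bar m_{s-1}}=2C_T\sum_{s=1}^td_s\norm{(A^{(i)}g^{[s-1]})_t}.
\]
By Minkowski's inequality and Lemma~\ref{lem:filter}(a), the $\ell^2$ norm of the left side over $t\le n$ is at most $2C_T\bar\ell\bar E$. Sum over $i\le L$ and use $JC_T\bar\ell\le\theta$ to get
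\[
\norm{(v_t+\eta(Ag)_t)_{t\le n}}_2\le2\theta\eta\bar E .
\]
With Step 1, this gives $\norm{(v_t)_{t\le n}}_2\le2\eta\bar E$. The last two claims follow from $d_{t+1}\le2\norm{v_t}$ and the Cauchy--Schwarz inequality. Lemma~\ref{lem:walk} now gives $\norm{p_{t+1}-v_t}\le2\theta\norm{v_t}$, and the bound on $(e_t)$ follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:epoch}}
By Lemma~\ref{lem:energy}, the path has length at most $\bar\ell\le1$. It therefore stays within distance $3$ of $x_*$, and $\sum_t\norm{X_t-X_{t-1}}\le3\Lambda\bar\ell\le3\theta$.

Suppose the epoch stalls. Then $\norm{S_t}\le7\sqrt J\bar E=42J\sqrt N$ for all $t<N$. By \eqref{eq:subg} and summation by parts,
\[
N(\delta_0-\Delta)\le\sum_{t<N}\ip{g_t,X_t}=\ip{S_{N-1},X_{N-1}}-\sum_{t<N-1}\ip{S_t,X_{t+1}-X_t}\le168J\sqrt N .
\]
The first claim follows because $\Delta\le N^{-1/2}=2^{-L}$.

Suppose instead that steps $0,\dots,n$ are null and $y=y_{n+1}$. Lemma~\ref{lem:path} gives
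\[
\psi(y)-\psi(y_0)\le-\eta\sum_{t\le n}\ip{X_t,(Ag)_t}+\sum_{t\le n}\ip{X_t,e_t}+\tfrac32\Lambda\bar\ell^2 .
\]
The second term is at most $3\sqrt N\cdot6\theta\eta\bar E=\frac92\theta\bar\ell$, and the third is at most $\frac32\theta\bar\ell$. For the first, let $a_j\ge0$ be the coefficients of $A$. Since $\ip{X_s,g_s}\ge0$,
\begin{align*}
\sum_{t\le n}\ip{X_t,(Ag)_t}&\ge\sum_{s\le t\le n}a_{t-s}\ip{X_t-X_s,g_s}\\
&=\sum_{i=1}^n\Big\langle X_i-X_{i-1},\sum_{t=i}^n(Ag^{[i-1]})_t\Big\rangle\ge-3\theta\sqrt N\bar E .
\end{align*}
So the first term is at most $\frac34\theta\bar\ell$, and the total is at most $7\theta\bar\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}
Let $v_t=-\eta s_t$ and $\beta=60\Lambda$. By induction, $\norm{s_t}\le1$. Set $x_{-1}=x_0$ and $v_{-1}=0$, so that the initialization is also an iteration of the method. Define
\[
\Phi_t=\psi(x_t)+\tau\ip{X_t,v_t}+\tfrac12\beta\tau^2\norm{v_t}^2\ \ge\ (1-1/\beta)\,\psi(x_t).
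\]

Consider an iteration $t\ge-1$ with $d_\cM(x_t,x_*)\le2$. Write $v=v_t$, $p=\log_{x_t}x_{t+1}$, and $\tilde v=-\eta\,\cT_{x_{t+1}\leftarrow x_t}(s_t)$. Then $\tau v_{t+1}=(\tau-1)\tilde v-\eta g_{t+1}$, and
\[
\norm{p-v}\le C_R\norm v^2,\qquad\norm p\le2\norm v\le1,\qquad\norm{\tilde v-v}\le2C_T\norm v^2,\qquad\norm{\tilde v}\le\norm v .
\]
By \eqref{eq:subg}, $\ip{g_{t+1},X_{t+1}}\ge\delta_{t+1}$ and $\ip{g_{t+1},p}\ge\delta_{t+1}-\delta_t$. With Lemma~\ref{lem:path}, these facts give
\begin{align*}
\psi(x_{t+1})&\le\psi(x_t)+\ip{X_t,v}+(3C_R+6\Lambda)\norm v^2,\\
\tau\ip{X_{t+1},v_{t+1}}&\le(\tau-1)\big[\ip{X_t,v}+(6\Lambda+6C_T)\norm v^2\big]-\eta\delta_{t+1},\\
\tfrac12\tau^2\norm{v_{t+1}}^2&\le\tfrac12(\tau-1)^2\norm v^2-\eta(\tau-1)\big[\delta_{t+1}-\delta_t-(C_R+2C_T)\norm v^2\big]+\tfrac12\eta^2 .
\end{align*}
Add the first two lines to $\beta$ times the third, and use $\tau^2-(\tau-1)^2\ge\tau$. The result is
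\begin{equation}\label{eq:pot}
\Phi_{t+1}-\Phi_t\le-\eta\delta_{t+1}-\beta\eta(\tau-1)(\delta_{t+1}-\delta_t)+\tfrac12\beta\eta^2+\Gamma\norm v^2,
\end{equation}
where
\[
\Gamma=3C_R+6\Lambda\tau+6C_T(\tau-1)+\beta\eta(\tau-1)(C_R+2C_T)-\tfrac12\beta\tau .
\]
We always have $C_R\le\Lambda\tau$. If $\tau>1$, then $C_R>\Lambda$, which forces $C_T\le\Lambda<C_R$. In either case, $\Gamma\le\tau(15\Lambda+3\beta\eta C_R-\beta/2)\le0$.

Now suppose that $\delta_0,\dots,\delta_n>\eps$ and that $x_{-1},\dots,x_{n-1}$ lie within distance $2$ of $x_*$. Sum \eqref{eq:pot} over $t=-1,\dots,n-1$. Since $\beta\eta\le\eps$, $\delta_0\le1$, and $\beta\eta(\tau-1)\le60C_R\eta\le\frac14$, we find
\[
\Phi_n+\tfrac12(n+1)\eta\eps\le\tfrac34 .
\]
Hence $\psi(x_n)<1$, so the distance hypothesis propagates by induction. Since $\Phi_n\ge0$, we also have $n+1\le3/(2\eta\eps)\le T$. Therefore one of $x_0,\dots,x_T$ is an $\eps$-minimizer. \qed

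\subsection{Proof of Theorem~\ref{thm:multi}}
\textbf{Bounding descent steps.} We show by induction over epochs that every center lies within distance $2$ of $x_*$. Suppose this has held so far. Then each stage $L$ begun so far started with objective gap at most $338J2^{-L}$. This follows from Lemma~\ref{lem:epoch} for $L>1$, and from $f(x_0)-f(x_*)\le1$ for $L=1$. Each descent step lowers $f$ by at least $\Delta=2^{-L}\bar\ell/(24\sqrt J)$. So each such stage has at most
\begin{equation}\label{eq:count}
8112\,J^{3/2}/\bar\ell
\end{equation}
descent steps. By Lemma~\ref{lem:epoch}, the next center satisfies
\[
\psi\le\tfrac12+7\cdot8112\,J^{5/2}\theta\le\tfrac32,
\]
which completes the induction. Hence every stage ends, and the last one certifies a gap of at most $169J2^{-J}\le\eps$.

\medskip\noindent\textbf{Counting calls.} By \eqref{eq:count}, a stage has $O(J^{3/2}/\bar\ell)=O(\Lambda J^5)$ epochs. By Lemma~\ref{lem:energy}, an epoch makes at most $4^L$ oracle calls and at most $4^L+\bar\ell/h$ retraction calls. The minimality of $J$ gives $4^J=O(J^2/\eps^2)$ and $J=O(\log(2/\eps))$. The number of oracle and retraction calls is therefore
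\[
O\big(\Lambda J^54^J+J^{5/2}/h\big)=O\big(\Lambda J^7/\eps^2+C_RJ^5\big).
\]
Each retraction call is followed by at most $J+1$ transporter calls. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We may assume $C_R>0$. Let $\sigma(v)=v/\sqrt{1+C_R^2\norm v^2}$. Since $1-(1+s^2)^{-1/2}\le s/2$ for $s\ge0$,
\begin{equation}\label{eq:sigma}
\norm{\sigma(v)-v}\le\tfrac12C_R\norm v^2,\qquad\norm{\sigma(v)}\le\min\{\norm v,1/C_R\}.
\end{equation}
In this subsection, $\cM=\RR^n$, the starting point is the origin, $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis, and subscripts on points denote coordinates.

For the claim about retraction calls, take $R_x(v)=x+\sigma(v)$, the identity transporter, and $f(x)=\norm{x-\mathbf e_1}$. After fewer than $\frac34C_R$ retractions, every labeled point has $\norm x<\frac34$, so $f(x)>\frac14\ge\eps$.

For the claim about oracle calls, we use an objective whose negative gradients all lean slightly toward the minimizer. The primitives bend each of these directions, so that after a short distance it stops leaning.

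\medskip\noindent\textbf{The instance.} Let $C=\min\{C_R,C_T\}$, $\gamma=4\eps\le1$, and $K=\lfloor C/(24\gamma^2)\rfloor$. This is the threshold in the theorem, and we may assume $K\ge1$. Set
\[
a=\frac{3\gamma}C,\qquad\mu=\frac{\min\{a,\gamma/8\}}{K+1}.
\]
For a dimension $n>K$ to be chosen later, define
\[
f(x)=\tfrac12\max\Big\{-\gamma,\ \max_{1\le i\le K}\big(-x_i-\gamma x_{K+1}-i\mu\big)\Big\}.
\]
This function is convex and $1$-Lipschitz, and it attains its minimum $-\gamma/2$ at $\mathbf e_{K+1}$. The oracle returns the gradient of the first active piece.

Fix a smooth $\varphi\colon\RR\to\RR$ with $\varphi(s)=s$ for $s\le a$, $\varphi'(s)=0$ for $s\ge2a$, $0\le\varphi'\le1$, and $|\varphi''|\le2/a$. Then $\varphi\le2a$. Define
\[
I(x)=x_{K+1}-\gamma\sum_{i\le K}\varphi(x_i),\qquad
F_i(x)=\begin{cases}\mathbf e_i+\gamma\varphi'(x_i)\mathbf e_{K+1},&i\le K,\\ \mathbf e_i,&i>K.\end{cases}
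\]
Apply the Gram--Schmidt process to $F_1(x),\dots,F_n(x)$ to obtain the columns $O_1(x),\dots,O_n(x)$ of an orthogonal matrix $O(x)$. Note that $O_l=\mathbf e_l$ for $l>K+1$, and that $O_l\perp\nabla I$ for $l\ne K+1$. Writing $\bar v=\sigma(v)$, define
\begin{align*}
R_x(v)&=x+\bar v+\gamma\sum_{i\le K}\big[\varphi(x_i+\bar v_i)-\varphi(x_i)-\varphi'(x_i)\bar v_i\big]\mathbf e_{K+1},\\
\cT_{y\leftarrow x}&=O(y)O(x)^\top .
\end{align*}
The retraction is chosen so that
\begin{equation}\label{eq:inv}
I(R_x(v))-I(x)=\ip{\nabla I(x),\bar v}.
\end{equation}
Finally, let $U$ be a Haar-distributed orthogonal matrix with columns $u_1,\dots,u_n$. The basis of $T_x\cM$ consists of the columns of $O(x)U^\top$. In these coordinates the transporter is the identity, so transporter calls reveal nothing.

\medskip\noindent\textbf{The primitives are admissible.} The map $R$ is a smooth first-order retraction. By \eqref{eq:sigma} and Taylor's theorem,
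\[
\norm{R_x(v)-x-v}\le(\tfrac12C_R+\gamma/a)\norm v^2\le C_R\norm v^2 .
\]

For the transporter, it suffices to consider the first $K+1$ coordinates. Write $F=[F_1\cdots F_{K+1}]=OH$ with $H$ upper triangular, and let $\zeta=(\gamma\varphi'(x_i))_{i\le K}$. Along a curve $x(s)$,
\[
O^\top\dot FH^{-1}=O^\top\dot O+\dot HH^{-1},\qquad\dot F=\mathbf e_{K+1}(\dot\zeta^\top,0).
\]
So the skew-symmetric matrix $O^\top\dot O$ has the same strictly lower triangular part as $O^\top\dot FH^{-1}$. This part lies in the first $K$ columns of the latter matrix. Those columns equal $O^\top\mathbf e_{K+1}\dot\zeta^\top H_K^{-1}$, where $H_K$ is the leading $K\times K$ block of $H$. Since $H_K^\top H_K=\mathrm{Id}+\zeta\zeta^\top$, we have $\norm{H_K^{-1}}_{\rm op}\le1$. Hence
\[
\norm{\dot O}_{\rm op}\le\norm{O^\top\dot O}_{\rm F}\le\sqrt2\norm{\dot\zeta}\le\frac{2\sqrt2\gamma}a\norm{\dot x}\le C\norm{\dot x}.
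\]
It follows that $\norm{\cT_{y\leftarrow x}-\mathrm{Id}}_{\rm op}=\norm{O(y)-O(x)}_{\rm op}\le C_T\norm{y-x}$.

\medskip\noindent\textbf{Confined points.} For $0\le j\le K-1$, call $x$ \emph{$j$-confined} if $|I(x)|\le\mu/3$ and $|x_i|\le\mu/3$ for $j<i\le K$. Such a point has two properties.

First, \emph{it is not an $\eps$-minimizer}. Indeed, $x_{K+1}\le2\gamma Ka+\mu/3\le\frac14+\mu/3$. The $K$-th piece then gives $2f(x)\ge-\gamma/4-(K+1)\mu\ge-3\gamma/8$. So the objective gap is at least $5\gamma/16>\eps$.

Second, \emph{its subgradients lie in the span of $O_1(x),\dots,O_{j+1}(x)$}. The constant piece is inactive by the first property. Every piece $i>j+1$ is strictly below piece $j+1$, because of the offsets $i\mu$. Comparing an active piece $i$ with piece $K$ gives $x_i\le x_K+K\mu\le a$. So $\varphi'(x_i)=1$, and the gradient of that piece is $-\frac12F_i(x)$ with $i\le j+1$.

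\medskip\noindent\textbf{The method stays confined.} We use the following form of the random rotation argument, proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
A possibly randomized player acts for at most $M<n$ rounds. In each round, it either submits $c\in\RR^n$ and is told $\ip{u_i,c}$ for all $i\le K+1$, or asks to see the first of $u_1,\dots,u_{K+1}$ that it has not seen. Let $\xi\in(0,1)$. With probability at least $1-\frac{M(K+1)}{(n-M)\xi^2}$, every submitted vector satisfies
\begin{equation}\label{eq:hidden}
\sum_{i=j+1}^{K+1}\ip{u_i,c}^2\le\xi^2\norm c^2,
\end{equation}
where $j$ is the number of columns seen before $c$ is submitted.
\end{lemma}

Choose $\xi\in(0,1)$ with $M\xi\sqrt{K+1}/C_R\le\mu/3$. Then choose $n$ so large that the probability in the lemma is at least $0.9$.

A player can simulate the method as follows. At a retraction call with coordinate vector $c$, it submits $c$. The reply and $\norm c$ determine the first $K+1$ coordinates of the new point from those of the old one. These coordinates determine $f$, the selected subgradient $g$, and $O$. At oracle call number $j+1$, the player asks for $u_{j+1}$ and returns $f(x)$ and $\sum_{l\le j+1}\ip{O_l(x),g}u_l$. By the second property, this is the true answer whenever $x$ is $j$-confined.

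Suppose \eqref{eq:hidden} holds throughout, and consider a retraction made after $j$ oracle calls. We have $\bar v=O(x)\bar c$ with $\bar c=\sigma(U^\top c)$, and the vector $(\bar c_l)_{j<l\le K+1}$ has norm at most $\xi/C_R$. For $j<i\le K$, the $i$-th coordinate of $O_l$ vanishes unless $i\le l\le K+1$. So the retraction changes $x_i$ by at most $\xi/C_R$. By \eqref{eq:inv}, it changes $I$ by at most $|\bar c_{K+1}|\norm{\nabla I}\le\xi\sqrt{K+1}/C_R$.

Every labeled point is obtained from the origin by at most $M$ retractions, and $I(0)=0$. Hence every point created before oracle call number $j+1$ is $j$-confined. The simulation therefore agrees with the true run. Since there are at most $K-1$ oracle calls, the output is $(K-1)$-confined and is not an $\eps$-minimizer. Averaging over $U$ yields a fixed $U$ for which the failure probability is at least $0.9$. \qed

\begin{remark}
The paper \cite{DGM} also assumes that each $R_x$ is a diffeomorphism and that sublevel sets are bounded. Both can be arranged. Choose a radius that the method's submitted vectors and labeled points exceed with probability at most $0.1$. Beyond that radius, increase the radial profile of $\sigma$ so that it becomes unbounded, keeps a positive derivative, and stays below the identity. Then replace $f$ by $\max\{f,\norm\cdot-r\}$ for a sufficiently large $r$.
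\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Lower bounds.} Exact primitives satisfy Assumption~\ref{as:prim}, so lower bounds for deterministic first-order algorithms apply. By \cite[Theorem 1.1]{Cri}, for $r>0$ and $\eps\le2^{-9}$, such algorithms need $\Omega(r/(\eps^2\tanh r))$ queries to reach accuracy $\eps r$ for $1$-Lipschitz $g$-convex functions on high-dimensional hyperbolic space of curvature $-1$, given a minimizer within distance $r$. Taking $r=\kappa$ and rescaling gives $\mathcal Q=\Omega((1+\kappa)/\eps^2)$. For $\kappa=0$, this is the classical bound \cite{NY}.

Combining this with Theorem~\ref{thm:lower} proves the lower bounds in (i) and (ii). For (iii), apply Theorem~\ref{thm:lower} with $C_T$ replaced by $C_R$. Then replace the transporter of the hard instance by parallel transport. This makes the instance admissible, and it does not affect a method that never calls the transporter.

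\medskip\noindent\textbf{Upper bounds.} If $C_R\le C_T$, then $\tau=1$ in Algorithm~\ref{alg:one}. Theorem~\ref{thm:one} gives $O((1+\kappa+C_R)/\eps^2)$ calls, and no transporter call is needed. This proves (i) and (ii) in this case. It also proves (iii) in general, since $C_T$ may always be increased.

Now let $C_T<C_R$. Part (ii) follows from Theorems~\ref{thm:one} and~\ref{thm:multi}. For (i), set $\eta=\eps/(18\Lambda)$ and $h=\Lambda\eta/C_R$, and iterate $x_{t+1}=\textsc{Walk}(x_t,-\eta g_t,h)$ with $g_t\in\partial f(x_t)$. By Lemma~\ref{lem:walk}, each walk has length at most $2\eta$, and its displacement is within $3\Lambda\eta^2$ of $-\eta g_t$. If $d_\cM(x_t,x_*)\le1$ and $\delta_t>\eps$, Lemma~\ref{lem:path} gives
\[
\psi(x_{t+1})\le\psi(x_t)-\eta\eps+3\Lambda\eta^2+6\Lambda\eta^2=\psi(x_t)-\tfrac12\eta\eps .
\]
So some $x_t$ with $t\le18\Lambda/\eps^2$ is an $\eps$-minimizer, and we return the best iterate. \qed

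\begin{thebibliography}{99}\small
\bibitem{AOBL} F. Alimisis, A. Orvieto, G. B\'ecigneul, and A. Lucchi, \emph{A continuous-time perspective for modeling acceleration in Riemannian optimization}, AISTATS, 2020.
\bibitem{Bon} S. Bonnabel, \emph{Stochastic gradient descent on Riemannian manifolds}, IEEE Trans. Automat. Control, 58 (2013).
\bibitem{Bou} N. Boumal, \emph{An Introduction to Optimization on Smooth Manifolds}, Cambridge University Press, 2023.
\bibitem{BAC} N. Boumal, P.-A. Absil, and C. Cartis, \emph{Global rates of convergence for nonconvex optimization on manifolds}, IMA J. Numer. Anal., 39 (2019).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{Cri} C. Criscitiello, \emph{Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space}, arXiv:2610.26815, 2026.
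\bibitem{CB} C. Criscitiello and N. Boumal, \emph{Curvature and complexity: Better lower bounds for geodesically convex optimization}, COLT, 2023.
\bibitem{DGN} O. Devolder, F. Glineur, and Yu. Nesterov, \emph{First-order methods of smooth convex optimization with inexact oracle}, Math. Program., 146 (2014).
\bibitem{DGM} M. D\'iaz, B. Grimmer, and I. McPherson, \emph{Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods}, arXiv:2604.27078, 2026.
\bibitem{BLT} K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta, \emph{Efficient and near-optimal noise generation for streaming differential privacy}, FOCS, 2024.
\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, European Control Conference, 2015.
\bibitem{GVP} M. G\"osgens and B. P. G. Van Parys, \emph{Subgradient methods for nonsmooth convex functions with adversarial errors}, arXiv:2510.03072, 2025.
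\bibitem{Kiw} K. C. Kiwiel, \emph{An aggregate subgradient method for nonsmooth convex minimization}, Math. Program., 27 (1983).
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016).
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NS} Yu. Nesterov and V. Shikhman, \emph{Quasi-monotone subgradient methods for nonsmooth convex minimization}, J. Optim. Theory Appl., 165 (2015).
\bibitem{Ous} A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, \emph{Frequency-band complex noninteger differentiator: Characterization and synthesis}, IEEE Trans. Circuits Syst. I, 47 (2000).
\bibitem{Wol} P. Wolfe, \emph{A method of conjugate subgradients for minimizing nondifferentiable functions}, Math. Program. Study, 3 (1975).
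\bibitem{WS} B. Woodworth and N. Srebro, \emph{Lower bound for randomized first order convex optimization}, arXiv:1709.03594, 2017.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, \emph{Geodesically convex optimization in hyperbolic space: Matching lower bounds}, arXiv:2610.12184, 2026.
\bibitem{ZF} G. Zames and P. L. Falb, \emph{Stability conditions for systems with monotone and slope-restricted nonlinearities}, SIAM J. Control, 6 (1968).
\bibitem{ZS} H. Zhang and S. Sra, \emph{First-order methods for geodesically convex optimization}, COLT, 2016.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
\textbf{Coefficients.} As a function of $w$, the filter $A$ tends to $1$ at infinity and has simple poles at $-\lambda_i$ with residues $\alpha_i$. Hence $A=1+\sum_iA^{(i)}$. Since $1<\nu<2$, the numbers $\nu\lambda_k-\lambda_i$ and $\lambda_k-\lambda_i$ have the same sign for $k\ne i$. So $\alpha_i>0$. Replacing $w$ by $w/2$ gives $B=1+\sum_i2\alpha_i/(w+2\lambda_i)$.

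For $\lambda>0$, the coefficients of $1/(w+\lambda)$ as a series in $z$ are $(1+\lambda)^{-j-1}$. This sequence is nonnegative, nonincreasing, and convex, and so is $(1,0,0,\dots)$. The claims about signs and shape follow. Evaluating at $z=1$ gives $\sum_jb_j=\nu^L\le\sqrt N$.

\medskip\noindent\textbf{Moduli.} From now on $|z|=1$, so $\operatorname{Re}w\ge0$ and $|w|\le2$. The numbers $1,A^{(1)},\dots,A^{(L)}$ lie in one closed quadrant, so $|A^{(i)}|\le|A|$. The function
\[
s\mapsto\log|w+e^s|=\tfrac12\log\big(|w|^2+2e^s\operatorname{Re}w+e^{2s}\big)
\]
is convex with slope in $[0,1]$. Therefore the numbers $\chi_j=\log|w+\nu2^{-j}|-\log|w+2^{-j}|$ satisfy $\log2\ge\chi_1\ge\dots\ge\chi_{2L}\ge0$. The odd-indexed terms sum to $\log|B|$, and the even-indexed terms sum to $\log|A|$. Hence
\begin{equation}\label{eq:AB}
|A|\le|B|\le2|A| .
\end{equation}
Part (a) now follows from Parseval's identity and the Cauchy--Schwarz inequality.

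The slope bound also gives $\frac\nu2|w+2\lambda|\le|w+\nu\lambda|\le|w+2\lambda|$. Moreover, $(\nu/2)^{2L}\ge(1-\frac1{2J})^{2J}\ge\frac14$. Comparing $AB=\prod_{j=1}^{2L}(w+\nu2^{-j})/(w+2^{-j})$ with a telescoping product, we get
\begin{equation}\label{eq:tele}
\frac{|w+1|}{4|w+1/N|}\le|AB|\le\frac{|w+1|}{|w+1/N|}.
\end{equation}

\medskip\noindent\textbf{Phase.} Suppose $\operatorname{Im}w>0$, and let
\[
\rho(\lambda)=-\frac d{d\lambda}\arg(w+\lambda)=\frac{\operatorname{Im}w}{|w+\lambda|^2}.
\]
Then $\int_0^\infty\rho=\arg w\le\pi/2$, and $-\arg(AB)=\sum_{j=1}^{2L}\int_{2^{-j}}^{\nu2^{-j}}\rho$. On an interval $[\lambda,2\lambda]$, the function $\rho$ varies by a factor of at most $4$. So the omitted part $[\nu\lambda,2\lambda]$ carries at least a fraction $\frac1{4J}$ of the integral over that interval. It follows that $|\arg(AB)|\le(1-\frac1{4J})\frac\pi2$. The same bound holds for $\operatorname{Im}w<0$ by conjugation, and trivially for real $w$. With \eqref{eq:AB}, we obtain
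\[
\operatorname{Re}(AB)\ge\sin\Big(\frac\pi{8J}\Big)|AB|\ge\frac{|A|^2}{4J}.
\]
By \eqref{eq:tele}, $|wAB|\le3$. Since $z=1-w$, we have $\operatorname{Re}(zAB)\ge|A|^2/(4J)-3$. Parseval's identity gives (b).

\medskip\noindent\textbf{Sums.} Let $P(z)=\sum_{t<N}z^t$, and write $\operatorname{avg}$ for the mean over $z=e^{\mathrm i\phi}$, $|\phi|\le\pi$. We have $\operatorname{avg}|P|^2=N$ and $|wP|\le2$. Also $|P|\le\min\{N,\pi/|\phi|\}$, so $\operatorname{avg}|P|\le1+\log N$. By \eqref{eq:AB} and \eqref{eq:tele}, $|A|^{-2}\le8(|w|+1/N)$. Therefore
\[
\operatorname{avg}\frac{|P|^2}{|A|^2}\le8(3+2\log N)\le49J .
\]
Let $\hat g(z)=\sum_tg_tz^t$. Then $\sum_tg_t=\operatorname{avg}(\hat g\overline P)$, and the Cauchy--Schwarz inequality gives (c). \qed

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}
Fix the player's random choices. At any time, let $V$ be the span of the submitted vectors and of the columns seen so far, and let $\Pi$ be the orthogonal projection onto $V$.

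Conditional on the history, the law of $(u_1,\dots,u_{K+1})$ is invariant under every orthogonal map that fixes $V$ pointwise. This holds initially by Haar invariance. It persists after a submission, because the reply is unchanged by maps that also fix $c$. It persists after a column is shown, because conditioning an invariant law on that column leaves a law invariant under its stabilizer.

Suppose $j$ columns have been seen, and let $Y=\sum_{i=j+1}^{K+1}\norm{\Pi u_i}^2$. A submission adds at most one unit direction $\hat c\perp V$, which is determined by the history. By invariance, the conditional expectation of $\ip{u_i,\hat c}^2$ is at most $1/(n-M)$. So the total increase $Z$ of $Y$ over all submissions satisfies $\mathbb EZ\le M(K+1)/(n-M)$.

Showing a column does not increase $Y$ while $Y<1$. To see this, let $s=\norm{\Pi u_{j+1}}^2\le Y$. For $i>j+1$, orthogonality gives
\[
\ip{u_i,u_{j+1}-\Pi u_{j+1}}=-\ip{\Pi u_i,\Pi u_{j+1}} .
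\]
So $\norm{\Pi u_i}^2$ grows by a factor of at most $1+s/(1-s)$, and the new value of $Y$ is at most $(Y-s)/(1-s)\le Y$.

Consequently, $Y\le\xi^2$ at all times on the event $Z\le\xi^2$. By Markov's inequality, this event has the stated probability. A vector belongs to $V$ as soon as it has been submitted, so \eqref{eq:hidden} follows. \qed

\end{document}
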